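# ON THE EQUIVALENCE, UP TO LOGARITHMS, OF PROPER LEARNING AND ESTIMATION OF THE DISCRIMINANT FUNCTION FOR BOUNDED CONVEX SYMMETRIC CLASSIFICATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

The starting point of this paper is Watanabe [15]. There the optimal discriminant function (o.d.f.) $D$ is estimated from a training sequence, and a rate for the probability of misclassification is deduced from the rate of the estimate. This leaves open whether a learner who does not estimate $D$ could converge faster.

We study the question for an arbitrary class $\mathcal G$ of decision rules, such as hyperplanes, trees, or all rules. The learner must choose a member of $\mathcal G$ (proper learning) and is compared with the best member. Let $r_n$ be the minimax excess error over a family of distributions, called the model. Let $R_n$ be the minimax risk of estimating $D$ in the seminorm determined by $\mathcal G$. This amounts to estimating the differences between the error probabilities of all rules in $\mathcal G$ at once. One always has $r_n\le R_n$.

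Converses are known in special cases. For unrestricted distributions, both quantities are governed by the dimension of Vapnik and Chervonenkis [14]. For unrestricted rules, Marron [9] matched the rates of classification and estimation for smooth densities, and Yang [16] did so under a sufficient condition on the function class. For general $\mathcal G$, boosting turns a learner into an estimator of accuracy $\varepsilon$ through about $\varepsilon^{-2}$ calls ([13], [6]; see [2] for the computational side). The entropy bounds of [8] also leave gaps polynomial in $1/\varepsilon$, and such losses change the exponent of the rate. Hopkins, Kane, Lovett and Mahajan [7] showed that for restricted distributions learning need not imply uniform estimation. They asked for natural assumptions under which it does.

Our main result concerns models which are convex, are symmetric in the two categories, and have pattern densities bounded by $M$ times a fixed probability density. For every such model and every $\mathcal G$ we prove

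$$r_n\le R_n\le C(\log 2n)^2\log(2Mn)\,r_n ,$$

where $C$ is an absolute constant. If the pattern density is known, the factor is $C\log 2n$. No smoothness, entropy or dimension condition is needed. The proof repeatedly conditions the difference of two posterior draws on an artificial training sequence. Each round costs at most $4r_n$ and essentially halves an amount of information.Section 2 contains definitions and lemmas, and Section 3 the main theorem. In Section 4 symmetry is dropped. We show there that for every bounded convex model and every $\mathcal G$, the classical mutual information lower bound has the same polynomial order as $r_n$.

Section 5 shows that none of the hypotheses of the main theorem can be omitted. In particular, there is a convex symmetric model with $r_n\to0$ and $R_n\ge1/5$ for all $n$. We also show that even with a known pattern density, $R_n/r_n$ can be of order at least $\log\log n/\log\log\log n$. The exact worst factor remains open. Our estimators come from a minimax theorem, and no claim is made about computing them.

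## § 2. Formulation and Preliminaries.

An observation is $Z=(X,Y)$, with pattern $X\in R^N$ and with $Y=1$ or $-1$ for the category $A$ or $B$. Its law is identified with the density

$$p(x,1)=q_Af(x|A),\qquad p(x,-1)=q_Bf(x|B),\qquad q_A,q_B\ge0 .$$

The o.d.f. is $D_p=p(\cdot,1)-p(\cdot,-1)$. We put $\bar p(x,y)=p(x,-y)$, so that $D_{\bar p}=-D_p$. A *model* $\mathcal P$ is a nonempty set of laws, and a *prior* is a finitely supported distribution on $\mathcal P$. The training sequence $Z^n=(Z_1,\dots,Z_n)$ consists of independent observations from $p$.

ASSUMPTION 1. $\mathcal P$ is convex.

ASSUMPTION 2. There are a probability density $\mu$ on $R^N$ and a constant $M\ge1$ with $p(x,1)+p(x,-1)\le M\mu(x)$ for all $p\in\mathcal P$.

ASSUMPTION 3. If $p\in\mathcal P$, then $\bar p\in\mathcal P$.

Under Assumption 2 we put $\nu(x,y)=\mu(x)/2$, so that $p\le2M\nu$. The case $M=1$ is that of a known pattern density.

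A *rule* is a Borel function $g:R^N\to\{-1,1\}$. With $\langle g,D\rangle=\int gD\,dx$, its error probability is $\frac12(1-\langle g,D_p\rangle)$. We fix a nonempty countable class $\mathcal G$ of rules. Countability serves only measurability: under Assumption 2 any class may be replaced by a countable subclass dense in $L^1(\mu)$. Put

$$s(D)=\sup_{g\in\mathcal G}\langle g,D\rangle,\qquad e(g,p)=\tfrac12\big(s(D_p)-\langle g,D_p\rangle\big),\tag{2.1}$$

$$\|D\|=\tfrac12\big(s(D)+s(-D)\big)=\tfrac12\sup_{g,g'\in\mathcal G}\langle g-g',D\rangle .\tag{2.2}$$

For $g\in\mathcal G$, the number $e(g,p)\in[0,1]$ is the excess error. The seminorm (2.2) is at most $\int|D|$, with equality for the class of all rules.

DEFINITION 1. We put

$$r_n=\inf_{\hat g}\sup_{p\in\mathcal P}E\,e(\hat g,p),\qquad R_n=\inf_{\hat D}\sup_{p\in\mathcal P}E\|\hat D-D_p\|,\tag{2.3}$$

where $\hat g\in\mathcal G$ and $\hat D\in L^1$ are possibly randomized functions of $Z^n$.

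Both sequences are nonincreasing. In the language of [15], $r_n$ is the best order of asymptotic optimality of type I, taken relative to $\mathcal G$ and uniformly over $\mathcal P$.

We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, $K(p,q)=\int p\log(p/q)$, and $I$ for mutual information. Besides the chain rule and data processing, we use the following facts (see [11]).

- $H$ is a metric, and $H^2$ and $K$ are jointly convex.
- $H^2\le\min(2,K)$, and $H^2(p^{\otimes n},q^{\otimes n})\le nH^2(p,q)$.
- The total variation distance is at most $\min(H,\sqrt{K/2})$.
- For any law $Q_W$ depending only on $W$,

$$I(U;V\mid W)\le E\,K(P_{U|V,W},Q_W).\tag{2.4}$$

We also use the inequality of [1, Lemma 5]:

$$K(p,q)\le(2+\log c)\,H^2(p,q)\qquad\text{if }p\le cq.\tag{2.5}$$

LEMMA 2.1. *We have $r_n\le R_n$. Under Assumption 1, $R_n\le4kR_{kn}$ for every integer $k\ge1$.*

PROOF. Given $\hat D$ and $\eta>0$, take the first $\hat g\in\mathcal G$ with $\langle\hat g,\hat D\rangle\ge s(\hat D)-\eta$. Then $e(\hat g,p)\le\|\hat D-D_p\|+\eta$, which gives the first assertion.

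For the second, fix $p_0\in\mathcal P$ and put $\lambda=1/(2k)$. A sample of size $kn$ from $\lambda p+(1-\lambda)p_0$ is generated by choosing one of the two components for each observation. By Markov's inequality, with probability at least $1/2$ the component $p$ is chosen at most $n$ times. Conditionally on this event, the sample can be simulated from $Z^n$, and the risk of any estimator $\hat D$ is at most doubled. Now estimate $D_p$ by $(\hat D-(1-\lambda)D_{p_0})/\lambda$. ∎

LEMMA 2.2. *Let Assumption 2 hold. Then $r_n$ is the supremum, over priors, of the Bayes excess error. Moreover,*

$$R_n\le\sup E\|D_p-D_{p'}\|,\tag{2.6}$$

*where the supremum is over priors for $p$, and $p'$ is drawn from the posterior given $Z^n$, conditionally independently of $p$.*

PROOF. We use the minimax theorem [5] in the following form. For convex lower semicontinuous real functions $F_p$ on a compact convex set, $\min\sup_pF_p$ equals the supremum of $\min\int F_p\,d\pi(p)$ over finitely supported $\pi$.

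The risk of a learner depends only on the function $E[\hat g(x)\mid Z^n=z]$. These functions form a bounded convex subset of $L^2(\nu^{\otimes n}\otimes\mu)$. The risks are affine on it, with a Lipschitz constant depending only on $M$ and $n$. We may therefore pass to its closure, which is weakly compact. This proves the first assertion.

The same argument applies to the estimators $\hat D=\phi(z,x)\mu(x)$ with $|\phi|\le M$, whose risks are convex and Lipschitz in $\phi$. The posterior mean of $D_p$ is such an estimator. By Jensen's inequality its Bayes risk is at most $E\|D_p-D_{p'}\|$. ∎

LEMMA 2.3. *Under Assumptions 1 and 3, every $w\in\mathcal P$ satisfies*

$$\|D_w\|\le4r_n\big(1+4nH^2(w,\bar w)\big).\tag{2.7}$$

PROOF. Put $\lambda=(1+4nH^2(w,\bar w))^{-1}$ and $u=\lambda w+(1-\lambda)(w+\bar w)/2$. Then $u,\bar u\in\mathcal P$ and $D_u=\lambda D_w$. By convexity, $nH^2(u,\bar u)\le n\lambda H^2(w,\bar w)\le1/4$. Hence $u^{\otimes n}$ and $\bar u^{\otimes n}$ are at total variation distance at most $1/2$.

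For every $g\in\mathcal G$ we have $e(g,u)+e(g,\bar u)=\|D_u\|$, and both terms are nonnegative. So the risks of any learner at $u$ and at $\bar u$ add up to at least $\|D_u\|/2$. Thus $2r_n\ge\lambda\|D_w\|/2$. ∎

## § 3. Equivalence of Learning and Estimation.

Assumptions 1, 2 and 3 hold throughout this section. Fix a prior and an integer $T$. Draw $p$ from the prior, $Z^T$ from $p$, and $p'$ from the posterior, as in Lemma 2.2. Interchanging $p$ and $p'$ does not change the joint law. In particular, given $p'$ alone, $Z^T$ is an independent sample from $p'$. Put

$$\Omega=(p,p',Z^T),\qquad \Delta=D_p-D_{p'} .$$

For a random element $V$ defined jointly with $\Omega$, let

$$b_V=E[p|V],\qquad b'_V=E[p'|V],\qquad w_V=\tfrac12\big(b_V+\overline{b'_V}\big),\qquad \Phi(V)=E\,s\big(E[\Delta|V]\big).\tag{3.1}$$

Then $w_V\in\mathcal P$, and its o.d.f. is $\frac12E[\Delta|V]$. Since $s$ is convex and $\Delta$ is symmetrically distributed,

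$$\Phi(V)\le\Phi(V,W),\qquad \Phi(\Omega)=E\|\Delta\|.\tag{3.2}$$

We call $U$ an *artificial sequence for $V$* if, conditionally on $(\Omega,V)$, it is an independent sample of size $n$ from $w_V$.

LEMMA 3.1. *If $U$ is an artificial sequence for $V$, then*

$$\Phi(V)\le\Phi(U)+4r_n .\tag{3.3}$$

*For every $V$ we also have*

$$\Phi(V)\le16r_n\big(1+4nE\,H^2(w_V,\bar w_V)\big).\tag{3.4}$$

PROOF. Apply to $U$ a learner of maximal risk $r$, and call its output $\hat g$. Given $V$, this output is independent of $\Omega$. Therefore

$$\Phi(U)\ge E\langle\hat g,\Delta\rangle=2E\langle\hat g,D_{w_V}\rangle\ge2E\,s(D_{w_V})-4r=\Phi(V)-4r .$$

The first inequality uses $\hat g\in\mathcal G$. Letting $r$ decrease to $r_n$ gives (3.3).

Next fix $g_0\in\mathcal G$. Since $E\Delta=0$,

$$\Phi(V)=2E\big[s(D_{w_V})-\langle g_0,D_{w_V}\rangle\big]\le4E\|D_{w_V}\| ,$$

and (3.4) follows from Lemma 2.3. ∎

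Put $m_t=E[p|Z^t]=E[p'|Z^t]$ and $v_t=(m_t+\bar m_t)/2$, so that $\bar v_t=v_t$. The next lemma shows that, at a suitable time, a variable carrying little information cannot move $w_V$ far from $v_t$.

LEMMA 3.2. *Let $L\ge1$, $t+L\le T$ and $k=I(U;\Omega\mid Z^t)<\infty$. Then there is an integer $\tau$ with $t\le\tau<t+L$ such that $V=(U,Z^\tau)$ satisfies*

$$E\,H^2(w_V,v_\tau)\le4k/L.\tag{3.5}$$

PROOF. All sums run over $t\le\tau<t+L$. Let $a_\tau$ be the conditional law of $Z_{\tau+1}$ given $(U,Z^\tau)$, and let $c_\tau$ be its conditional law given $(p,U,Z^\tau)$. Its law given $Z^\tau$ is $m_\tau$, and its law given $(p,Z^\tau)$ is $p$. By the chain rule,

$$\sum E\,K(a_\tau,m_\tau)=I(U;Z^{t+L}\mid Z^t)\le k,$$

$$\sum E\,K(c_\tau,p)=I(U;Z^{t+L}\mid p,Z^t)\le k .$$

Write $b_\tau,b'_\tau$ for $b_V,b'_V$ with $V=(U,Z^\tau)$. Conditional expectation given $(U,Z^\tau)$ carries the pair $(c_\tau,p)$ into $(a_\tau,b_\tau)$. So $\sum E\,K(a_\tau,b_\tau)\le k$ by joint convexity. Using $H^2\le K$ and the triangle inequality, we obtain

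$$\sum E\,H^2(b_\tau,m_\tau)\le2\sum E\,H^2(b_\tau,a_\tau)+2\sum E\,H^2(a_\tau,m_\tau)\le4k .$$

The same argument applies to $p'$ and $b'_\tau$. Finally, convexity gives

$$H^2(w_V,v_\tau)\le\tfrac12H^2(b_\tau,m_\tau)+\tfrac12H^2(b'_\tau,m_\tau).$$

Hence one of the $L$ values of $\tau$ satisfies (3.5). ∎

THEOREM 3.1. *Let Assumptions 1, 2 and 3 hold, and let $\mathcal G$ be arbitrary. For $n\ge1$ put $J=\lceil\log_2n\rceil$ and $\ell=2+\log(2Mn)$.*

(i) *With $T=8n(J+1)\lceil\ell\rceil$,*

$$R_T\le(4J+660)\,r_n .\tag{3.6}$$

(ii) *If $M=1$, then*

$$R_{12n}\le(4J+42)\,r_n .\tag{3.7}$$

PROOF. By (2.6) and (3.2), it suffices to bound $\Phi(\Omega)$ for each prior.

(i) Put $L=8n\lceil\ell\rceil$, so that $T=(J+1)L$. Let $t_0=0$, and let $U_0$ be an artificial sequence for $\Omega$. Suppose that $U_j$ and $t_j\le jL$ have been defined, where $j\le J$, and put

$$k_j=I(U_j;\Omega\mid Z^{t_j}).$$

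Let $t_{j+1}$ be the time which Lemma 3.2 gives for $U_j$ and $t_j$. Put $V_j=(U_j,Z^{t_{j+1}})$, and let $U_{j+1}$ be an artificial sequence for $V_j$. Repeated use of (3.2) and (3.3) gives

$$\Phi(\Omega)\le\Phi(V_J)+4(J+1)r_n .\tag{3.8}$$

We now estimate $k_j$. By (2.4),

$$k_0\le nE\,K(w_\Omega,\nu)\le n\log 2M\le n\ell .$$

Write $w=w_{V_j}$, $v=v_{t_{j+1}}$ and $\tilde v=(1-1/n)v+\nu/n$. The law $\tilde v$ depends only on $Z^{t_{j+1}}$, and $w\le2Mn\tilde v$. By (2.4), (2.5), convexity of $H^2$ and (3.5),

$$k_{j+1}\le nE\,K(w,\tilde v)\le n\ell\Big(E\,H^2(w,v)+\frac2n\Big)\le\frac{k_j}2+2\ell .\tag{3.9}$$

Hence $k_J\le2^{-J}n\ell+4\ell\le5\ell$. Since $\bar v_t=v_t$, the triangle inequality and (3.5) yield

$$E\,H^2(w_{V_J},\bar w_{V_J})\le4E\,H^2(w_{V_J},v_{t_{J+1}})\le16k_J/L\le10/n .$$

So $\Phi(V_J)\le656r_n$ by (3.4), and (3.8) gives (3.6).

(ii) Take $T=12n$. Let $U$ be any random element with $k=I(U;\Omega)<\infty$, and let $a_i$ be the law of $Z_i$ given $U$. The $Z_i$ are independent given $p$. Hence, by joint convexity as in Lemma 3.2,

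$$\sum_{i\le T}E\,K(a_i,b_U)\le\sum_{i\le T}I(U;Z_i\mid p)\le I(U;Z^T\mid p)\le k .$$

The same holds for $b'_U$. Convexity and the triangle inequality now give

$$E\,H^2(w_U,\bar w_U)\le E\,H^2(b_U,b'_U)\le\frac{4k}T=\frac k{3n}.\tag{3.10}$$

Since $M=1$, every $w\in\mathcal P$ has $(w+\bar w)/2=\nu$. By (2.5) and convexity,

$$K(w,\nu)\le3H^2(w,\nu)\le\tfrac32H^2(w,\bar w).$$

Therefore (2.4) and (3.10) show that an artificial sequence $U^+$ for $U$ satisfies $I(U^+;\Omega)\le k/2$.

Let $U_0$ be an artificial sequence for $\Omega$, and let $U_{j+1}$ be one for $U_j$. Then $I(U_J;\Omega)\le2^{-J}n\log2\le1$. By (3.4) and (3.10), $\Phi(U_J)\le38r_n$. By (3.3), $\Phi(\Omega)\le\Phi(U_J)+4(J+1)r_n$, and (3.7) follows. ∎

Combining the theorem with Lemma 2.1 gives the following.

COROLLARY 3.1.1. *There is an absolute constant $C$ such that, under Assumptions 1, 2 and 3, for every $\mathcal G$ and $n\ge1$,*

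$$r_n\le R_n\le C(\log2n)^2\log(2Mn)\,r_n .\tag{3.11}$$

*If $M=1$, then $R_n\le C(\log 2n)\,r_n$. Consequently, nearly maximizing $\langle g,\hat D\rangle$ over $\mathcal G$, for a nearly minimax estimator $\hat D$, is minimax within these factors.*

One may add the empirical error of a fixed rule $g_0\in\mathcal G$ to the estimated differences $\frac12\langle g_0-g,\hat D\rangle$. The error probabilities of all rules in $\mathcal G$ can thus be estimated uniformly with minimax risk at most $R_n+\frac12n^{-1/2}$.

NOTE ON CLASSES OF DENSITIES. Let $\mathcal F$ be a convex class of densities, each at most $M\mu$. Let $\mathcal P$ consist of the laws with $f(\cdot|A),f(\cdot|B)\in\mathcal F$. Then Assumptions 1, 2 and 3 hold, whether $q_A$ is unknown or equals $1/2$. This covers the Lipschitz case of [15, Theorem 4.3], once the Lipschitz constant and a bounded set containing the supports are fixed.

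Take $q_A=1/2$ and a known $f(\cdot|B)$. Then $n$ observations from $f(\cdot|A)$ suffice to simulate $Z^n$. So the minimax risk of density estimation on $\mathcal F$, in the seminorm (2.2), is at most $2R_n$. By (3.11), every lower bound for that estimation problem gives one for classification with rules from $\mathcal G$.

## § 4. Rates of Convergence.

We now drop Assumption 3. Estimation of $D$ may then be much harder than learning, but the order of $r_n$ can still be identified.

DEFINITION 2. We put

$$\varepsilon_n=\sup_\pi\ \inf\big\{E\,e(g,p):\ I(p;g)\le nI(p;Z_1)\big\}.\tag{4.1}$$

Here $p$ has the prior $\pi$, and the infimum is over all random rules $g\in\mathcal G$ defined jointly with $p$.

This is the usual rate–distortion form of Fano's lower bound (see [11]). It involves only one observation, and $g$ need not be computable from data. For convex models in the more general interactive setting, Chen et al. [3] obtained upper and lower bounds on the sample size which differ polynomially. For the present problem the gap is logarithmic.

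THEOREM 4.1. *Let Assumptions 1 and 2 hold, and let $\mathcal G$ be arbitrary. For all integers $n,J\ge1$,*

$$\varepsilon_n\le r_n,\qquad r_{2nJ}\le J\varepsilon_n+\big(2^{-J}n\log2M\big)^{1/2}.\tag{4.2}$$

PROOF. Every learner has $I(p;\hat g)\le I(p;Z^n)\le nI(p;Z_1)$. This gives the first inequality.

For the second, fix a prior and $\eta>0$. We construct times $t_j\le2n(j-1)$ and random rules $g_j\in\mathcal G$ with the following properties.

(a) $g_j$ is a function of $p$, $Z^{t_j}$ and independent randomization. Given $Z^{t_j}$, it takes finitely many values.

(b) $E\,e(g_j,p)\le j(\varepsilon_n+\eta)$.

(c) $k_j:=I(p;g_j\mid Z^{t_j})\le2^{1-j}n\log2M+2\eta$.

We first make a remark on (4.1). Merging all but finitely many output rules into one does not increase information, and changes the excess error arbitrarily little. For a finite transition matrix, both quantities are continuous in its entries. So, allowing a slack $\eta$ in both, we may use only finite matrices with rational entries. There are countably many of these.

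Since $I(p;Z_1)\le E\,K(p,\nu)\le\log2M$, Definition 2 supplies $g_1$, with $t_1=0$.

Suppose that $g_j$ is given. By the chain rule, (a) and data processing,

$$\sum_{\tau=t_j}^{t_j+2n-1}I(g_j;Z_{\tau+1}\mid Z^\tau)\le k_j .$$

Choose $\tau=t_{j+1}$ whose term is at most $k_j/(2n)$, and put $b=E[p\mid g_j,Z^\tau]$. By Assumption 1, $b\in\mathcal P$. By (a), $b$ is the conditional law of $Z_{\tau+1}$ given $(g_j,Z^\tau)$.

Given $Z^\tau=z$, the law of $b$ is therefore a prior under which one observation carries the information $i(z)=I(g_j;Z_{\tau+1}\mid Z^\tau=z)$. Apply Definition 2 to this prior. We obtain a transition from $g_j$ to a rule $g_{j+1}$ such that

$$E[e(g_{j+1},b)\mid Z^\tau=z]\le\varepsilon_n+\eta,\qquad I(g_j;g_{j+1}\mid Z^\tau=z)\le n\,i(z)+\eta .$$

We take the first rational matrix which works, so the choice is measurable in $z$. Then (a) holds. Data processing gives $k_{j+1}\le k_j/2+\eta$, and hence (c).

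Given $(g_j,Z^\tau)$, the rule $g_{j+1}$ is independent of $p$. Since $g_j\in\mathcal G$,

$$E\langle g_{j+1},D_p\rangle=E\langle g_{j+1},D_b\rangle\ge E\langle g_j,D_b\rangle-2(\varepsilon_n+\eta)=E\langle g_j,D_p\rangle-2(\varepsilon_n+\eta).$$

This gives (b).

Finally, draw $\hat g$ from the conditional law of $g_J$ given $Z^{t_J}$. This is a learner, since it does not use $p$. The laws of $(p,Z^{t_J},g_J)$ and $(p,Z^{t_J},\hat g)$ have divergence $k_J$, and $0\le e\le1$. Hence

$$E\,e(\hat g,p)\le J(\varepsilon_n+\eta)+\sqrt{k_J/2}.$$

Let $\eta$ tend to zero and apply Lemma 2.2. ∎

Taking $J$ to be a large multiple of $\log n$, and using Corollary 3.1.1, we obtain the following.

COROLLARY 4.1.1. *Fix $\mathcal G$, a model satisfying Assumptions 1 and 2, and $\alpha>0$. Then $r_n\le n^{-\alpha+o(1)}$ if and only if $\varepsilon_n\le n^{-\alpha+o(1)}$. If Assumption 3 also holds, both are equivalent to $R_n\le n^{-\alpha+o(1)}$.*

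## § 5. Necessity of the Assumptions.

We first show that Assumption 2 is needed even for a qualitative equivalence.

THEOREM 5.1. *There are a model satisfying Assumptions 1 and 3 and a countable class $\mathcal G$ such that $r_n\to0$, while $R_n\ge1/5$ for all $n$. The class densities may be taken uniformly bounded and uniformly Lipschitz.*

PROOF. We use a countable set of patterns. To pass to $R^N$, replace them by disjointly supported translates of one smooth compactly supported density.

*The model.* Let $\Theta_0$ be a single point, and let $\Theta_k=\{0,1\}^{\Theta_{k-1}}\times\Theta_{k-1}$. A point of $\Theta_h$ is thus a sequence $(c_h,\dots,c_1)$ of tables $c_k:\Theta_{k-1}\to\{0,1\}$. Order the tables of each level arbitrarily, and order $\Theta_h$ lexicographically, with $c_h$ most significant.

For $m\ge5$, let block $m$ be a copy of $\Theta_h$ with $h=m^m$. Let $\Theta$ be the union of the blocks, placed one after another.

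A point $\theta=(c_h,\dots,c_1)$ of block $m$ produces a pattern as follows. Each level $1\le k\le h$ is *marked* independently with probability $1/m$. Put $\Lambda_0=\Theta_0$, and for $k=1,\dots,h$ do the following.

- If $k$ is marked, erase the entries of $c_k$ at the points of $\Lambda_{k-1}$.
- Let $\Lambda_k$ be the set of points of $\Theta_k$ which agree with the visible entries of $c_k,\dots,c_1$.

The pattern consists of $m$, the marks and the visible entries. Let $f_\theta$ be its law. The model consists of all laws of $(X,Y)$ under which $X$ follows a mixture of the $f_\theta$. It is convex and symmetric.

*The rules.* For $t\in\Theta$, the rule $g_t$ guesses whether $\theta\ge t$. If the pattern and $t$ belong to different blocks, it compares the blocks. Otherwise it looks for the highest level at which a visible entry contradicts $t$. It answers $1$ if there is none, or if that table is wholly visible and exceeds the table of $t$. It answers $-1$ in all other cases. We add $g_\infty\equiv-1$, and these rules form $\mathcal G$.

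The guess can be wrong only if $t$ and $\theta$ are distinct points of the same block $m$ and their highest differing level is marked. This has probability $1/m$.

*Estimation is impossible.* Given $n$, take $m\ge\max(n,5)$. Let $\theta$ be uniform on block $m$ and let $Y=1$, so that $D=f_\theta$. Some level is marked in all $n$ patterns with probability $1-(1-m^{-n})^{m^m}\ge1/2$.

On this event let $k$ be the least such level. Obtain $\tilde\theta$ by flipping the entry of $c_k$ at the point $(c_{k-1},\dots,c_1)$. That point always lies in $\Lambda_{k-1}$, so the entry is erased in all $n$ patterns. Thus the sets $\Lambda_k$, and then all higher erasures, are unchanged, and $\tilde\theta$ produces the same data. For fixed marks, $\theta\mapsto\tilde\theta$ is an involution.

For $\theta<\theta'$ in block $m$,

$$\|f_{\theta'}-f_\theta\|\ge\tfrac12\langle g_{\theta'}-g_\infty,f_{\theta'}-f_\theta\rangle\ge1-1/m\ge4/5 .$$

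The triangle inequality gives $2R_n\ge\frac12\cdot\frac45$.

*Two distinct points can be separated.* We claim that there is a function $\sigma$ of two patterns with the following property. If $\theta<\theta'$, $\theta$ lies in block $m$, and $X,X'$ are produced by $\theta,\theta'$, then

$$P[\theta<\sigma(X,X')\le\theta']\ge1-2/m .\tag{5.1}$$

If the blocks differ, $\sigma$ returns the least point of the higher block. Otherwise let $k$ be the highest level at which $\theta$ and $\theta'$ differ. With probability at least $1-2/m$, it is marked in neither pattern. It is then recognized as the highest level with conflicting visible entries, and $\Lambda_k\cap\Lambda'_k=\emptyset$.

Since $\Lambda_l$ projects into $\Lambda_{l-1}$, it follows that $\Lambda_l\cap\Lambda'_l=\emptyset$ for all $l\ge k$. So no entry above level $k$ is erased in both patterns, and together they reveal the common tables $c_h,\dots,c_{k+1}$. The function $\sigma$ returns the least point beginning with $(c_h,\dots,c_{k+1},c'_k)$. It is defined arbitrarily where this procedure fails. This proves (5.1).

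*Learning is possible.* Fix $q\ge5$, and let $t_0$ be the least point of block $q$. The candidates are all $t\le t_0$, the point $\infty$, and the points $\sigma(X_i,X_j)$ with $i,j\le q$. The learner chooses the candidate rule with the least empirical error on the other $n-q$ observations. The number of candidates is bounded in terms of $q$. So by Hoeffding's inequality this choice costs $o(1)$ as $n\to\infty$, uniformly over the model.

Represent $X_1,\dots,X_q$ and a new pattern $X$ as produced by independent, identically distributed points $\theta_1,\dots,\theta_q,\theta$. Fix $t\in\Theta$ with $t>t_0$, and define a candidate $t'$ as follows.

- If no $\theta_i$ lies in $[t_0,t)$, put $t'=t_0$.
- Otherwise, if no $\theta_i$ is at least $t$, put $t'=\infty$.
- Otherwise take the nearest points with $\theta_i<t\le\theta_j$, and put $t'=\sigma(X_i,X_j)$.

By (5.1), except with probability $2/q$, we have $t'\ge t_0$ and no $\theta_i$ lies in $[\min(t,t'),\max(t,t'))$. In that case $\theta$ can fall in this interval only if it is strictly the nearest of the $q+1$ points to $t$ on its side. This has probability at most $2/(q+1)$. If $\theta$ is outside the interval, then $g_t(X)=g_{t'}(X)$ unless one of the two guesses is wrong, which has probability at most $2/q$.

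Hence $P[g_t(X)\ne g_{t'}(X)]\le6/q$. It follows that $\limsup r_n\le6/q$, and $q$ is arbitrary. ∎

For the next two results, let $\mathcal P_d$ be the following model. The pattern is uniform on $d$ disjoint unit cubes, and $E[Y|X]=\theta_a$ on cube $a$, where $\theta\in[-1,1]^d$ is arbitrary. Assumptions 1, 2 and 3 hold with $M=1$.

For $u\in[-1,1]^d$, fix a rule $g_u$ whose average on cube $a$ is $u_a$. Writing $\operatorname{av}$ for the average over $a$, we have $\langle g_u,D\rangle=\operatorname{av}(u_a\theta_a)$. If $\mathcal G$ contains $g_u$ for all $u\in\{-\kappa,\kappa\}^d$, then

$$R_n\ge\kappa(1-1/d)^n .\tag{5.2}$$

To see this, take $\theta$ uniform on $\{-1,1\}^d$, flip its signs on the unobserved cubes, and use the triangle inequality.

THEOREM 5.2. *There is an absolute constant $c>0$ with the following property. For every large $n$, some model satisfying Assumptions 1, 2 and 3 with $M=1$, and some class $\mathcal G$, have $R_n>0$ and*

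$$R_n\ge c\,\frac{\log\log n}{\log\log\log n}\,r_n .\tag{5.3}$$

PROOF. Use $\mathcal P_d$ with $d=\lfloor n/2\rfloor$, and put $J=\lfloor\log\log n/(6\log\log\log n)\rfloor$. Define

$$\lambda_0=1,\qquad q_j=J\lambda_j,\qquad m_j=\lceil8J^2\log2q_j\rceil,\qquad\lambda_{j+1}=6q_jm_j^{m_j}.$$

With $y_j=\log2q_j$, we have $m_j\le9J^2y_j$ and $y_{j+1}\le3m_j\log m_j$. For large $J$, induction gives $y_j\le J^{4j+4}$ for $j\le J$. Hence $\log(4J^3\lambda_J)\le J^{5J}\le(\log n)^{5/6}$, and so

$$d\ge4J^3\lambda_J .\tag{5.4}$$

Let $\mathcal U_j$ be the set of rational vectors with $\operatorname{av}|u_a|\le1$ and $\max|u_a|\le\lambda_j$. Put $\kappa=1/\lambda_J$ and

$$\mathcal G=\{g_{\kappa(1-j/J)u}:\ 0\le j\le J,\ u\in\mathcal U_j\}.$$

By (5.2), $R_n\ge\kappa/8$ for large $n$. We shall show that $r_n\le5\kappa/(2J)$, which gives (5.3).

Let $F(t)$ be the fraction of cubes with $|\theta_a|>t$. Then $s(D)=\kappa\max_{j<J}(1-j/J)\beta_j$, where

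$$\beta_j=\sup_{u\in\mathcal U_j}\operatorname{av}(u_a\theta_a)\le\int_0^1\min(1,\lambda_jF(t))\,dt .\tag{5.5}$$

Fix $j<J$, and write $q=q_j$, $m=m_j$. Call a cube *rich* if it contains at least $m$ of the first $d$ observations. Each cube is rich with probability at least $\binom dm d^{-m}e^{-1}\ge m^{-m}/3$, and these events are negatively correlated. The number $W$ of rich cubes thus has mean at least $2dq/\lambda_{j+1}$, and variance at most its mean. By Chebyshev's inequality and (5.4),

$$W\ge dq/\lambda_{j+1}\tag{5.6}$$

with probability at least $1-1/J$.

On the event (5.6), draw $q$ distinct rich cubes at random, and average the first $m$ labels in each. Select the cube whose average has the largest absolute value, and record the sign of that average. Let $\hat u_a$ be $d$ times the conditional probability, given the data, of selecting $a$, multiplied by its sign. By (5.6), $\hat u\in\mathcal U_{j+1}$. Off this event put $\hat u=0$.

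Given (5.6), the drawn cubes form a uniform random subset, by symmetry. Their largest $|\theta_a|$ therefore has mean at least $\int_0^1(1-e^{-qF(t)})\,dt$. This is at least $\beta_j-1/J$, by (5.5) and the inequality $\min(1,z)\le1-e^{-Jz}+e^{-J}$ for $z\ge0$.

By Hoeffding's lemma, the largest error of the $q$ averages has mean at most $(2m^{-1}\log2q)^{1/2}\le1/(2J)$. The selection loses at most twice this error. Allowing also for the failure of (5.6), we get

$$E\operatorname{av}(\hat u_a\theta_a)\ge\beta_j-3/J .$$

So the candidate $u=(1-(j+1)/J)\hat u$ satisfies $E\operatorname{av}(u_a\theta_a)\ge(1-j/J)\beta_j-4/J$.

The next $d$ observations give an unbiased estimate of $\operatorname{av}(u_a\theta_a)$ for each of the $J$ candidates, with variance at most $\lambda_J/d$. Choosing the largest estimate loses at most $2(J\lambda_J/d)^{1/2}\le1/J$ in expectation, by (5.4). The rule $g_{\kappa u}$ of the chosen candidate belongs to $\mathcal G$, and its expected excess error is at most $5\kappa/(2J)$. ∎

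EXAMPLES. (1) *The learner must stay in $\mathcal G$.* Take $\mathcal P_n$ with $n\ge2$, and let $\mathcal G=\{g_u:u\in\{-\kappa,\kappa\}^n\}$ with $0<\kappa\le1$. By (5.2), $R_n\ge\kappa/4$.

Consider the rule which repeats the first label seen in each observed cube and has average zero on the other cubes. Each cube is observed with probability at least $1/2$. So the expected error of this rule exceeds the best error in $\mathcal G$ by at most $\frac12\operatorname{av}(\kappa|\theta_a|-\theta_a^2/2)\le\kappa^2/4$. Since $\kappa$ is arbitrary, (3.11) fails for learners who may leave $\mathcal G$.

(2) *Symmetry and convexity are needed.* Let $\mathcal G$ be the class of all rules. Consider the laws with $q_A=1$ and $f(\cdot|A)\le2$ on the unit cube. They satisfy Assumptions 1 and 2. Together with their reflections $\bar p$, they satisfy Assumptions 2 and 3.

In both models $r_n=0$, since the first label gives a perfect rule. On the other hand, divide the cube into $d$ pairs of equal cells, and put density $2$ on one random cell of each pair. Flipping the unobserved pairs gives $R_n\ge(1-1/d)^n$ for every $d$. Hence $R_n\ge1$.

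## § 6. Acknowledgement.

Several devices are borrowed. The use of the chain rule to find a time at which two predictive laws are close occurs in Yang and Barron [17] and in Montanari [10]. The control of a data-dependent choice by its mutual information is due to Russo and Zou [12]. Lemma 2.3 is Le Cam's two-point argument. Noise levels tending to zero along an infinite construction, as in Theorem 5.1, were used in [4] and [7].
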